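\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eL}{\underline{e}}
\newcommand{\eU}{\overline{e}}
\newcommand{\one}{\mathbf{1}}

\title{Diagnostic Tests, Networks of Imperfect Standards, and Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test that is validated against an imperfect reference can be a dilation: whatever its result, the set of possible infection probabilities contains the pre-test probability. Existing characterizations of this phenomenon cover one binary reference test. In this paper, I allow for any finite network of validation studies, in which a study may involve any number of tests and a reference may have any finite number of outcomes. I give a shortest-chain criterion for dilation, together with bounds on the predictive values, and determine exactly the networks on which it is correct. On an explicit class of series-parallel networks, which includes all acyclic ones, the bounds are always sharp and the criterion is necessary and sufficient. Every other network admits data that meet the criterion although they prove the new test to be perfect. On general networks, telling a dilation from a perfect test is NP-hard. As an application, I find the exact number of successive validations that a minimum quality standard can support before dilation becomes possible.
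\end{abstract}

\section{Introduction}

The accuracy of a diagnostic test is rarely measured against the truth. It is measured against another test, and if that test makes mistakes, many joint distributions of the new result and the health state fit the data. \citet{ziegler} showed that this ambiguity can turn the new test into a \emph{dilation} \citep{sw}: after either result, the set of possible infection probabilities contains the probability held before testing. His main result says exactly when this happens for one binary reference with known sensitivity and no false positives. \citet{obradovic} derives the sharp identified set for the new test's accuracy when the binary reference makes both kinds of errors. \citet{oz} characterize dilation in that setting and give a finite-sample hypothesis test for it.

In this work, the evidence consists of one link from the truth to the reference and one link from the reference to the new test. Evidence can have many other shapes. The reference may itself have been validated only against an older test. The new test may have been compared with several references in separate studies. A study may run a whole panel of tests, and some of these may report graded results. \citet{ziegler} raises such extensions in his closing discussion and warns that sharp bounds may not be known for them.

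This paper treats an arbitrary collection of overlapping studies, which I call a \emph{design}. The basic tool is a chain of comparisons. A chain leads from the health state to the new test through a sequence of yes-or-no classifications, such that any two consecutive ones can be compared within one study. The sum of the disagreement rates along the chain bounds the new test's error rate from above. This suggests the following criterion:
\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering The new test is a dilation if and only if no chain shows that the test, or its opposite, errs less often than a coin with the same rate of positive results.}}
\end{center}
For one binary reference without false positives, this is the condition of \citet{ziegler}.

Theorem~\ref{thm:main} identifies all designs for which the criterion is correct. They are the designs obtained from sequences of overlapping studies by connecting them in series and in parallel at binary variables, and by attaching irrelevant parts. For these designs, chains give the sharp bounds on the predictive values for all data. There is no intermediate case: for \emph{every} other design there are data under which the criterion announces a dilation, although the studies jointly prove that the new test never errs. Moreover, unless $\mathrm{P}=\mathrm{NP}$, no efficiently computable criterion covers all designs (Proposition~\ref{prop:hard}).

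The picture is simpler when pairwise studies of binary tests only certify a minimum level of agreement. In that case a shortest-path criterion is exact on every network (Proposition~\ref{prop:standards}). This gives a closed-form answer to a regulatory question. Suppose that each test in a succession achieves $80\%$ sensitivity and $97\%$ specificity relative to its predecessor, and that the first does so relative to the truth. The second test can be a dilation at a prevalence of $1\%$, and the sixth can be a dilation at every prevalence.

Several ingredients come from other fields. The bounds for two overlapping marginals are the conditional Fr\'echet bounds \citep[Chapter 3]{joe}. Chained triangle inequalities are familiar from physics \citep{bc}, and \citet{sj} apply cycle inequalities to binary functions of multi-valued variables. For \emph{binary} variables observed in \emph{pairs}, \citet{bm} and \citet{padberg} show that the cycle inequalities describe the consistent tables on a series-parallel graph. The sharpness half of Theorem~\ref{thm:main} is essentially a consequence of their work in that special case. The Wheatstone bridge as an obstruction to series-parallel structure goes back to \citet{duffin}. \citet{vorobev} characterizes the designs on which locally consistent marginals always have a joint distribution. Here a joint distribution exists by assumption, the question is what can be learned about one unobserved pair, and the resulting class is strictly larger than his. To my knowledge, the classification for studies of any size and tests with any number of outcomes is new, as is the complete failure of the criterion outside the class. Finally, \citet{crt} also consider several dependent classifiers, but they observe the classifiers jointly and bound prevalence.

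\section{Main Analysis}\label{sec:main}

Let $V$ be a finite set of variables. It contains the health state $x\in\{0,1\}$ and the result of the new test $z\in\{0,1\}$. The other variables are established tests or covariates. A variable $v$ takes values in $\{0,\dots,k_v-1\}$ with $k_v\ge2$, and it is \emph{binary} if $k_v=2$.

A \emph{design} consists of $V$, the numbers $k_v$, and a family of subsets of $V$ called \emph{studies}. Each variable belongs to some study, and every subset of a study also counts as a study. I call $x$ and $z$ the \emph{ends} of the design. A \emph{population} is a joint distribution $P$ of all variables.

\begin{assumption}[Common population]\label{as:common}
The data consist of the marginal distribution of $P$ on each study.
\end{assumption}

A study containing $x$ represents knowledge about true accuracy. For example, suppose that a binary test $y$ has yield $\gamma=P(y=1)$, known sensitivity $\sigma$, and known specificity $\sigma'>1-\sigma$. Then prevalence equals $(\gamma+\sigma'-1)/(\sigma+\sigma'-1)$, so the distribution of $(x,y)$ is known and $\{x,y\}$ is a study. The setting of \citet{ziegler}, for the tested population, is the design with studies $\{x,y\}$ and $\{y,z\}$ and with $\sigma'=1$.

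\begin{assumption}[Non-trivial prevalence and yield]\label{as:nontrivial}
Both $p:=P(x=1)$ and $\zeta:=P(z=1)$ lie in $(0,1)$.
\end{assumption}

Both assumptions are maintained unless stated otherwise. Let $\cP$ be the set of joint distributions that agree with $P$ on every study, and put
\[
\cE:=\{Q(x\ne z):Q\in\cP\},\qquad e_0:=p+\zeta-2p\zeta .
\]
The set $\cE$ of possible error rates is a compact interval, because $\cP$ is compact and convex. The number $e_0>0$ is the error rate of a coin with yield $\zeta$. If $Q\in\cP$ has error rate $e$, then $Q(x=1,z=1)=(p+\zeta-e)/2$. The positive and negative predictive values therefore satisfy
\begin{equation}\label{eq:pv}
\mathrm{PPV}=p+\frac{e_0-e}{2\zeta},\qquad 1-\mathrm{NPV}=p-\frac{e_0-e}{2(1-\zeta)} .
\end{equation}
Thus sharp bounds on the error rate give sharp bounds on both predictive values.

Following \citet{ziegler}, the new test is a \emph{dilation} if $p\in\{Q(x=1\mid z=j):Q\in\cP\}$ for both $j=0$ and $j=1$. By \eqref{eq:pv}, this holds if and only if $e_0\in\cE$, that is, if and only if $x$ and $z$ are independent under some $Q\in\cP$.\footnote{The link with independence is known; see \citet{sw} and \citet[Proposition 2]{oz}. The latter authors require in addition that the post-test probabilities are not unique. Theorem~\ref{thm:main} holds for their definition, with the same proof, once $\eL<\eU$ is added to \eqref{eq:criterion}. Proposition~\ref{prop:hard} holds for it unchanged.}

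\subsection{Chains of comparisons}

A \emph{chain} from $f$ to $g$ is a sequence $f=f_0,f_1,\dots,f_n=g$ of $\{0,1\}$-valued functions of the variables such that, for each $k$, the pair $(f_{k-1},f_k)$ depends only on the variables of one study. Its \emph{length} is $\sum_k P(f_{k-1}\ne f_k)$, which can be computed from the data. The functions may be test results, thresholds of graded results, or composite rules based on a panel. They may also be constant, so there is always a chain from $x$ to $z$.

Let $\rho(f,g)$ be the least length of a chain from $f$ to $g$, and define the \emph{chain bounds}
\[
\eU:=\rho(x,z),\qquad \eL:=1-\rho(x,1-z).
\]
If the first and last members of a chain disagree, then so do two consecutive members. Hence $\cE\subseteq[\eL,\eU]$ for every design, and a dilation must satisfy
\begin{equation}\label{eq:criterion}
\eL\;\le\;p+\zeta-2p\zeta\;\le\;\eU .
\end{equation}
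This is the criterion stated in the introduction.

\subsection{The new test}

A design is \emph{sequential} if it has studies $S_1,\dots,S_n$ such that $x\in S_1$, $z\in S_n$, every study is contained in some $S_k$, and the sets $S_k$ containing any given variable are consecutive. The \emph{union} of two designs has the variables and the studies of both.

\begin{definition}\label{def:sp}
The \emph{series-parallel} designs form the smallest class that contains the sequential designs and is closed under the following operations. Ends are always two distinct binary variables.
\begin{itemize}
\item \emph{Series.} Take the union of two members with ends $(x,u)$ and $(u,z)$ that share only the binary variable $u$. The new ends are $(x,z)$.
\item \emph{Parallel.} Take the union of two members with ends $(x,z)$ that share only $x$ and $z$.
\item \emph{Attachment.} Take the union of a member with an arbitrary design, provided that the shared variables form a study of the member. The ends stay the same.
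\end{itemize}
\end{definition}

\begin{theorem}[Dilation in networks]\label{thm:main}
For every design, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The design is series-parallel.
\item[(ii)] For every population, $\cE=[\eL,\eU]$.
\item[(iii)] For every population, the new test is a dilation if and only if \eqref{eq:criterion} holds.
\item[(iv)] There is no population for which \eqref{eq:criterion} holds and $\cE=\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:sharp} below shows that (i) implies (ii). Dilation means $e_0\in\cE$, and $e_0>0$, so (ii) implies (iii) and (iii) implies (iv). Proposition~\ref{prop:converse} shows that (iv) implies (i).
\end{proof}

Table~\ref{tab:designs} gives examples. The negative entries follow from Lemma~\ref{lem:local} in the appendix. The class contains every acyclic design, meaning every design whose maximal studies can be arranged in a tree in which each variable occupies a subtree. Indeed, a path in the tree from a study containing $x$ to a study containing $z$ is sequential, and the remaining studies can be attached one at a time.

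\begin{table}[ht]
\centering
\caption{Examples of designs}\label{tab:designs}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Description & Maximal studies & Series-parallel\\ \midrule
One reference & $xy,\ yz$ & yes\\
Successive references & $xy_1,\ y_1y_2,\ \dots,\ y_{n-1}z$ & yes\\
Overlapping panels & $xab,\ abc,\ bcd,\ cdz$ & yes\\
Two separate references & $xa,\ az,\ xb,\ bz$ & yes\\
\quad also compared with each other & $xa,\ az,\ xb,\ bz,\ ab$ & no\\
\quad run as a panel with the new test & $xa,\ xb,\ abz$ & no\\
Two references with one predecessor & $xu,\ ua,\ ub,\ az,\ bz$ & iff $u$ is binary\\
\bottomrule
\end{tabular}
\end{table}

The proof of sharpness uses two standard facts. First, two distributions that agree on their common variables can be \emph{glued}: they are marginals of one distribution, for instance the one under which they are conditionally independent given those variables. Second, in a finite network the maximum flow equals the minimum cut capacity, and with integer capacities there is an integer maximum flow \citep{ff}.

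\begin{proposition}[Sharp bounds]\label{prop:sharp}
For a series-parallel design, $\cE=[\eL,\eU]$ for every population, whether or not Assumption~\ref{as:nontrivial} holds.
\end{proposition}

\begin{proof}
I use induction along Definition~\ref{def:sp}. At each step it suffices to find, for every population, some $Q\in\cP$ whose error rate is at least the length of some chain from $x$ to $z$. This gives $\eU\in\cE$. Exchanging the two outcomes of $z$ gives $\eL\in\cE$, and $\cE$ is an interval.

\emph{Sequential designs.} Put $O_0=\{x\}$, $O_n=\{z\}$, and $O_k=S_k\cap S_{k+1}$ for $0<k<n$. Build a layered network whose nodes in layer $k$ are the joint outcomes of $O_k$, with a single node if $O_k$ is empty. For each joint outcome $s$ of $S_k$, draw an arc of capacity $P(s)$ from the restriction of $s$ to $O_{k-1}$ to its restriction to $O_k$. Each variable occupies consecutive studies, so the paths from layer $0$ to layer $n$ correspond exactly to the joint outcomes of $V$. The capacities themselves satisfy flow conservation in all inner layers.

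Take a maximum flow, of value $\mu$, from the node $x=1$ in layer $0$ to the node $z=0$ in layer $n$. Both this flow and the unused capacities are nonnegative and are conserved in the inner layers. Each therefore decomposes into weighted paths from layer $0$ to layer $n$. Adding the two decompositions gives a measure $Q$ on the outcomes of $V$ with the same marginal as $P$ on each $S_k$. So $Q\in\cP$ and $Q(x=1,z=0)\ge\mu$.

Let $f_k$ be the indicator of the source side of a minimum cut in layer $k$, regarded as a function of $O_k$. Then $f_0\ge x$, $f_n\le z$, and $\sum_{k=1}^nP(f_{k-1}=1,f_k=0)=\mu$. Now apply the identity
\[
P(f\ne g)=2P(f=1,g=0)+P(g=1)-P(f=1)
\]
to each link of the chain $x,f_0,\dots,f_n,z$. The length of this chain is $2\mu+\zeta-p$, and the same identity gives $Q(x\ne z)\ge2\mu+\zeta-p$.

\emph{Series.} By induction, the possible values of $Q(x\ne u)$ and $Q(u\ne z)$ in the two parts are their chain intervals $[\eL_1,\eU_1]$ and $[\eL_2,\eU_2]$. Choose feasible distributions $Q_1,Q_2$ for the parts such that the sum $s$ of their error rates is the point of $[\eL_1+\eL_2,\,\eU_1+\eU_2]$ nearest to $1$.

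Apply the sequential case to the distribution of $(x,u)$ under $Q_1$ and the distribution of $(u,z)$ under $Q_2$. By the triangle inequality, the resulting distribution of $(x,u,z)$ has error rate at least $Q_1(x\ne f_1)+Q_2(f_1\ne z)$ for some $f_1\in\{u,1-u,0,1\}$. This is at least $\min\{s,\,2-s,\,p+\zeta,\,2-p-\zeta\}$. By the choice of $s$, and because one of the last two entries is at most $1$, this minimum equals
\begin{equation}\label{eq:series}
\min\{\eU_1+\eU_2,\;2-\eL_1-\eL_2,\;p+\zeta,\;2-p-\zeta\}.
\end{equation}
Glue the distribution of $(x,u,z)$ to $Q_1$ and then to $Q_2$ to obtain a member of $\cP$. The four entries of \eqref{eq:series} are lengths of chains from $x$ to $z$ through $u$, $1-u$, $0$, and $1$, respectively.

\emph{Parallel.} Both parts determine $p$ and $\zeta$, and together with the error rate these determine the distribution of $(x,z)$. By gluing, $\cE$ is the intersection of the intervals of the two parts. It is nonempty, so its upper end is $\min\{\eU_1,\eU_2\}$. This is the length of a chain.

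\emph{Attachment.} Every feasible distribution for the original design agrees with $P$ on the shared variables. It can therefore be glued to the marginal of $P$ on the attached design. Hence $\cE$ is unchanged, and the old chains remain chains.
\end{proof}

The proof is also an algorithm. Given a decomposition of the design, the bounds require two maximum flows for each sequential piece, followed by \eqref{eq:series}, its counterpart for $1-z$, and intersections of intervals. For a succession of binary references the result is explicit.

\begin{corollary}[Successive references]\label{cor:line}
Let $x=y_0,y_1,\dots,y_n=z$ be binary, let the maximal studies be $\{y_{k-1},y_k\}$, and put $\delta_k=P(y_{k-1}\ne y_k)$. If all $\delta_k\le1/2$, then the new test is a dilation if and only if
\[
2\max_k\delta_k-\sum_k\delta_k\;\le\;e_0\;\le\;\sum_k\delta_k .
\]
For $n=2$ and arbitrary $\delta_1,\delta_2$, it is a dilation if and only if
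\begin{equation}\label{eq:one}
|\delta_1-\delta_2|\le e_0\le\min\{\delta_1+\delta_2,\;2-\delta_1-\delta_2\}.
\end{equation}
\end{corollary}

\begin{proof}
By the sequential case above and the triangle inequality, it suffices to consider chains whose inner members are $f_k\in\{y_k,1-y_k,0,1\}$ for $0<k<n$. A chain through a constant has length at least $\min\{p+\zeta,2-p-\zeta\}\ge e_0$ if it ends at $z$. It has length at least $1-|p-\zeta|\ge1-e_0$ if it ends at $1-z$. Such chains never violate \eqref{eq:criterion}.

The lengths of the other chains are obtained from $\sum_k\delta_k$ by replacing some terms $\delta_k$ with $1-\delta_k$. The number of replacements is even for chains to $z$ and odd for chains to $1-z$. For $n=2$ this gives \eqref{eq:one}. If all $\delta_k\le1/2$, it is best to replace no term in the even case and only a largest term in the odd case.
\end{proof}

To recover the result of \citet{ziegler}, let $n=2$ and let the reference $y$ have no false positives. Write $P_{1j}=P(y=1,z=j)$. Then $p=\gamma/\sigma$ and
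\[
\delta_1+\delta_2=p+\zeta-2P_{11},\qquad \delta_2-\delta_1=\zeta-p+2P_{10}.
\]
Two of the four inequalities in \eqref{eq:one} hold automatically. The other two read $P_{11}\le p\zeta$ and $P_{10}\le p(1-\zeta)$, which is his condition $\sigma\le\min\{\gamma\zeta/P_{11},\,\gamma(1-\zeta)/P_{10}\}$.

\subsection{All other designs}

Outside the series-parallel class, studies can carry information jointly that no chain detects. The next result shows that this can always take its most extreme form.

\begin{proposition}[Failure of the criterion]\label{prop:converse}
If a design is not series-parallel, then there is a population for which \eqref{eq:criterion} holds and $Q(x=z)=1$ for every $Q\in\cP$.
\end{proposition}

The proof is in Appendix~\ref{app}. For such designs, dilation can still be decided by a linear program with one unknown for each joint outcome of $V$. That program has exponential size, and one might hope for a more compact criterion. \citet{pitowsky} showed that deciding whether pairwise tables are consistent at all is NP-complete. The difficulty persists here even when the tables are known to be consistent and only the two most distant answers have to be told apart.

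\begin{proposition}[Hardness]\label{prop:hard}
Consider consistent data on binary variables, with studies of size at most two and $p=\zeta=1/2$. It is NP-hard to distinguish the case in which the new test is a dilation from the case $\cE=\{0\}$.
\end{proposition}

\begin{proof}
Deciding whether a graph has a proper $3$-coloring is NP-complete \citep{gjs}. Take a nonempty graph without isolated vertices. For each edge $ij$ and each pair of colors $c,c'$, introduce a test $t=t_{ij,c,c'}$, which stands for coloring $i$ with $c$ and $j$ with $c'$. The maximal studies are all pairs $\{x,t\}$, the pairs $\{z,t\}$ with $c=c'$, and the pairs $\{t,t'\}$ that assign different colors to a common vertex.

Let $x=z$ be a fair coin, let $\kappa$ be an independent uniformly random coloring, and put
\begin{equation}\label{eq:color}
t_{ij,c,c'}=x\cdot\one\{\kappa(i)=c,\ \kappa(j)=c'\}.
\end{equation}
Each table has an empty cell, so it is determined by the yields $1/2$ and $1/18$ and can be written down directly. A distribution belongs to $\cP$ if and only if it has these yields and, almost surely, conflicting tests are not both positive, $t\le x$ for all $t$, and $t\le z$ whenever $c=c'$.

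Under any $Q\in\cP$, the nine tests of an edge are mutually exclusive, are bounded by $x$, and have total mean $1/2$. So they sum to $x$. An outcome of positive probability with $x=1$ and $z=0$ thus specifies a proper $3$-coloring. If there is no such coloring, then $x\le z$ almost surely, and $p=\zeta$ gives $\cE=\{0\}$.

If there is one, use \eqref{eq:color} with the following pair $(\kappa,z)$, drawn independently of $x$. With probability $1/3$, let $\kappa$ be a uniformly random constant coloring and let $z=1$. Otherwise, let $\kappa$ be the proper coloring with its colors permuted uniformly at random, and let $z=1$ with probability $1/4$. Each edge receives each pair of colors with probability $1/9$, and $z$ has yield $1/2$. This distribution belongs to $\cP$ and makes $z$ independent of $x$.
\end{proof}

\subsection{Minimum standards}

Sometimes a study is only known to have met a standard. Given the yields of two binary tests, a lower bound on apparent sensitivity or specificity is the same as an upper bound on their disagreement rate. With such one-sided information, no restriction on the network is needed.

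\begin{proposition}[One-sided information]\label{prop:standards}
Let all variables be binary with given yields $p_v$, where $p_x=p$ and $p_z=\zeta$. On each edge $uv$ of an arbitrary graph on $V$, require $Q(u\ne v)\le\delta_{uv}$, where $\delta_{uv}\ge|p_u-p_v|$. Let $d$ be the shortest-path distance for the edge lengths $\delta_{uv}$. Then the set of possible error rates is
\[
\bigl[\,|p-\zeta|,\ \min\{d(x,z),\,p+\zeta,\,2-p-\zeta\}\,\bigr].
\]
In particular, $z$ can be independent of $x$ if and only if $d(x,z)\ge e_0$.
\end{proposition}

\begin{proof}
The bounds follow from the triangle inequality. Given $e$ between them, put $\varphi(v)=\frac12\min\{d(x,v),e\}$ and let $I_v\subset\mathbb R$ be the interval of length $p_v$ centered at $\varphi(v)$. Draw a uniform point of the circle $\mathbb R/\mathbb Z$, and let $v=1$ if the point lies in the image of $I_v$. The yields are correct. The symmetric difference of two intervals is no longer than the distance between their left ends plus the distance between their right ends. On each edge, therefore,
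\[
Q(u\ne v)\le|I_u\triangle I_v|\le\max\{2|\varphi(u)-\varphi(v)|,\ |p_u-p_v|\}\le\delta_{uv}.
\]
The centers of $I_x$ and $I_z$ are $e/2$ apart. Since $|p-\zeta|\le e\le p+\zeta$, we have $|I_x\triangle I_z|=e$, and $I_x\cup I_z$ is an interval of length $(p+\zeta+e)/2\le1$. Passing to the circle thus creates no further overlap, and $Q(x\ne z)=e$.
\end{proof}

Now suppose that tests $y_1,\dots,y_n=z$ are approved in succession, as in Corollary~\ref{cor:line}, with $y_0=x$. Each meets the standard
\begin{equation}\label{eq:standard}
P(y_k=1\mid y_{k-1}=1)\ge1-\alpha,\qquad P(y_k=0\mid y_{k-1}=0)\ge1-\beta,
\end{equation}
where $\alpha,\beta>0$ and $\lambda:=1-\alpha-\beta>0$. The yields are unrestricted.

\begin{corollary}[Successive approvals]\label{cor:generations}
There is a population with prevalence $p$ that satisfies \eqref{eq:standard} and makes $y_n$ a dilation if and only if
\begin{equation}\label{eq:generations}
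c_n:=\lambda^np(1-p)-\frac{\alpha\beta}{(\alpha+\beta)^2}\bigl(n(\alpha+\beta)-1+\lambda^n\bigr)\;\le\;0 .
\end{equation}
\end{corollary}

\begin{proof}
Take any distribution satisfying \eqref{eq:standard}. Let $a_k$ and $b_k$ be the probabilities that $(y_{k-1},y_k)$ equals $(1,0)$ and $(0,1)$, and let $A_k,B_k$ be their partial sums. The yield of $y_k$ is $p-A_k+B_k$, so \eqref{eq:standard} says
\begin{align*}
A_k&\le(1-\alpha)A_{k-1}+\alpha B_{k-1}+\alpha p,\\
B_k&\le\beta A_{k-1}+(1-\beta)B_{k-1}+\beta(1-p).
\end{align*}
All coefficients are nonnegative. Hence $A_k\le A_k^*$ and $B_k\le B_k^*$, where stars denote the solution with equalities and $A_0^*=B_0^*=0$. That solution has yields $q_k=q+\lambda^k(p-q)\in(0,1)$, where $q=\beta/(\alpha+\beta)$, and increments $a_k^*=\alpha q_{k-1}$ and $b_k^*=\beta(1-q_{k-1})$. Summing the geometric series gives
\begin{align*}
(1-p)A_n^*+pB_n^*&=n(\alpha+\beta)q(1-q)+\bigl(p(1-p)-q(1-q)\bigr)(1-\lambda^n)\\
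&=p(1-p)-c_n .
\end{align*}
Since $\mathbb E[(x-p)(y_k-y_{k-1})]\ge-(1-p)a_k-pb_k$, it follows that $\operatorname{Cov}(x,y_n)\ge c_n$. This applies to every member of $\cP$, so there is no dilation if $c_n>0$.

Conversely, apply Proposition~\ref{prop:standards} to the path with yields $q_k$ and tolerances $a_k^*+b_k^*$. Here $d(x,z)=A_n^*+B_n^*$ and $\zeta=p-A_n^*+B_n^*$, so $e_0-d(x,z)=2c_n$. If $c_n\le0$, we obtain a distribution under which $y_n$ is independent of $x$. It has $a_k+b_k\le a_k^*+b_k^*$ and $b_k-a_k=b_k^*-a_k^*$. Thus $a_k\le a_k^*$ and $b_k\le b_k^*$, which is \eqref{eq:standard}.
\end{proof}

If the tests formed a Markov chain, the covariance would be at least $\lambda^np(1-p)$ and would never vanish. The second term of $c_n$ is the exact cost of dropping that assumption, up to the point at which dilation becomes possible.

\section{Applications}

Both applications are hypothetical. The first illustrates the boundary drawn by Theorem~\ref{thm:main}, and the second evaluates Corollary~\ref{cor:generations}.

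\subsection{Two reference tests}

Let prevalence be $70\%$. Two references $a$ and $b$ each have no false positives and a sensitivity of $60\%$, so each has a yield of $42\%$. The new test has a yield of $70\%$. In two separate studies, it is positive whenever the reference is positive.

This design is series-parallel. Along either route, both links have a disagreement rate of $0.28$. Hence $\cE=[0,0.56]$, while $e_0=0.42$, and the new test is a dilation. By \eqref{eq:pv}, the probability of infection lies in $[60\%,100\%]$ after a positive result and in $[0\%,93.3\%]$ after a negative result.

Now add a study that compares only $a$ and $b$, and suppose that it finds both positive for $14\%$ of the population. Then $\max\{a,b\}$ has mean $0.7$ and is bounded above by both $x$ and $z$. It follows that $x=\max\{a,b\}=z$. A study that involves neither the health state nor the new test has turned a dilation into a provably perfect test. Yet $\eU$ remains $0.56$, by Lemma~\ref{lem:cross} with $T=\{a,b\}$. The additional study has taken the design out of the series-parallel class.

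\subsection{The WHO thresholds}

The \citet{who} thresholds for rapid antigen tests, which \citet{ziegler} also considers, correspond to $\alpha=0.2$ and $\beta=0.03$. Suppose that they were applied to each new test relative to its predecessor. Table~\ref{tab:who} solves \eqref{eq:generations} for the prevalence. Outside the stated ranges, meeting the standard rules out dilation whatever the tables are. Inside them, it does not.

\begin{table}[ht]
\centering
\caption{Prevalences at which the $n$th approved test can be a dilation}\label{tab:who}
\small
\begin{tabular}{@{}ccccccc@{}}
\toprule
$n$ & $1$ & $2$ & $3$ & $4$ & $5$ & $\ge6$\\ \midrule
$\min\{p,1-p\}$ & none & $\le1.02\%$ & $\le3.78\%$ & $\le9.70\%$ & $\le22.8\%$ & all\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Extension}

\subsection{Graded results and uncertain accuracy}

Only the two ends were required to be binary. If the new test or the health state is graded, one can add the indicator of an event of interest as a new end, together with the study that links it to the graded variable. Whenever the enlarged design is series-parallel, Proposition~\ref{prop:sharp} gives sharp bounds for that event. If some tables are known only to lie in a set, as when a reference's accuracy is uncertain, the proposition applies to each consistent choice of tables. Independence of $x$ and $z$ is then possible if and only if \eqref{eq:criterion} holds for at least one choice.

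\subsection{Selection and sampling}

Assumption~\ref{as:common} requires all studies to describe one population, just as the characterization in \citet{ziegler} refers to the tested population. This requirement becomes more demanding as the network grows. I have not treated selection into studies or sampling error. For one binary reference, these are addressed by \citet{ziegler} and \citet{oz}, respectively.

\appendix
\section{Characterization of the series-parallel designs}\label{app}

Call a design \emph{deceptive} if there is a population with $p\in(0,1)$ such that
\[
Q(x=z)=1\ \text{ for all }Q\in\cP\qquad\text{and}\qquad\rho(x,z)\ge2p(1-p).
\]
For such a population $\eL\le0<e_0=2p(1-p)\le\eU$, so \eqref{eq:criterion} holds. To prove Proposition~\ref{prop:converse}, it therefore suffices to show that a design that is not deceptive is series-parallel. Being deceptive is symmetric in $x$ and $z$.

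Let $G$ be the graph on $V$ in which two variables are adjacent if they share a study. Every study is a clique, but a clique need not be a study. For $K\subseteq V$, let $G[K]$ be the induced subgraph, and let $N(K)$ be the set of vertices outside $K$ that have a neighbor in $K$. The \emph{restriction} of the design to $K$ keeps the studies contained in $K$.

One observation is used throughout. A relation among the variables of one study that holds $P$-almost surely also holds $Q$-almost surely for every $Q\in\cP$. In particular, if the variables of a connected set are equal under $P$, then they are equal under $Q$.

\subsection{Separators and deceptive populations}

\begin{lemma}\label{lem:inherit}
Suppose that the design is not deceptive.
\begin{enumerate}
\item[(a)] No restriction to a set containing $x$ and $z$ is deceptive.
\item[(b)] Let $V=V_1\cup V_2$, where $V_1\ni x$ and $V_2\ni z$ are connected, share only a binary variable $u\notin\{x,z\}$, and every study lies in $V_1$ or $V_2$. Then the restrictions to $V_1$ and $V_2$, with ends $(x,u)$ and $(u,z)$, are not deceptive.
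\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that some population shows a restriction to be deceptive. Extend it by setting the other variables equal to $0$ in (a), and equal to $u$ in (b). The extended data force $x=z$. The same substitution turns any chain from $x$ to $z$ into a chain of equal length between the ends of the restriction. So the whole design is deceptive, a contradiction.
\end{proof}

For the next three lemmas, assume that $G$ is connected and that $x$ and $z$ are not adjacent. A \emph{separator} is an inclusion-minimal set $T\subseteq V\setminus\{x,z\}$ that meets every path from $x$ to $z$. Let $L(T)$ and $R(T)$ be the components of $x$ and $z$ in $G-T$. Minimality gives $N(L(T))=T=N(R(T))$. The \emph{support} of a function is the set of variables on which it depends.

\begin{lemma}[Crossing]\label{lem:cross}
Let $T$ be a separator. Every chain from $x$ to $z$ has a member $g$ whose support $U$ lies in $T$ and is such that $U\cup\{v\}$ is a study for some $v\in R(T)$. If $P(x=z)=1$, then the chain has length at least $2P(x\ne g)$.
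\end{lemma}

\begin{proof}
Take the first member whose support contains some $v\in R(T)$, and let $g$ be its predecessor. Then $U\cup\{v\}$ is a study, so $U\subseteq R(T)\cup T$. By construction, $U$ misses $R(T)$. The length of the chain is at least $P(x\ne g)+P(g\ne z)$.
\end{proof}

\begin{lemma}[Bridge]\label{lem:bridge}
Let $a,b$ be distinct members of a separator $T$ such that no study contains $a$, $b$, and a member of $R(T)$. The design is deceptive if there are connected sets $X,Z,A,B$ with the following properties.
\begin{enumerate}
\item $x\in X\subseteq L(T)$, $z\in Z\subseteq R(T)$, $A\cap T=\{a\}$, and $B\cap T=\{b\}$.
\item $A\cup B$ is disjoint from $X\cup Z$, and $A\cap B$ contains no binary variable.
\item Each of $X$ and $Z$ is adjacent to both $A$ and $B$.
\item $A$ and $B$ intersect or are adjacent.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega$ be uniform on $\{0,1,2\}$. Set the variables in $X\cup Z$ equal to $\one\{\omega=0\}$, those in $A\setminus B$ to $\one\{\omega=1\}$, those in $B\setminus A$ to $\one\{\omega=2\}$, and those in $A\cap B$ to $\omega$. All other variables are $0$.

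Each variable in $A$ determines $\one\{\omega=1\}$ under $P$. Because $A$ is connected, these readings coincide under any $Q\in\cP$; call their common value $f_A$. Define $f_B$ in the same way from $\one\{\omega=2\}$. By properties 3 and 4, any two of $x,f_A,f_B$ can be read from one study, so they are mutually exclusive under $Q$. Each has mean $1/3$, and hence $x=1-f_A-f_B$. The same holds for $z$, so $Q(x=z)=1$.

The function $g$ of Lemma~\ref{lem:cross} does not depend on both $a$ and $b$, and the other variables in $T$ are constant. So $g$ takes the same value at $\omega=0$ as at one of the other two points. Therefore $P(x\ne g)\ge1/3\ge p(1-p)$.
\end{proof}

\begin{lemma}[Local structure]\label{lem:local}
Suppose that the design is not deceptive, and let $a,b$ be distinct members of a separator $T$. The following statements hold, as do their mirror images with $(z,R)$ and $(x,L)$ exchanged.
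\begin{enumerate}
\item[(a)] If $a,b$ are adjacent, then some study contains $a$, $b$, and a member of $R(T)$.
\item[(b)] If $a,b$ are not adjacent, then no member of $T$ is adjacent to both.
\item[(c)] If $a,b$ are not adjacent, then some binary $w\in R(T)$ lies on every $a$--$b$ path, every $a$--$z$ path, and every $b$--$z$ path in $H:=G[R(T)\cup\{a,b\}]$.
\item[(d)] If $a,b$ are not adjacent and $T\subseteq N(x)$, then the interior of every $a$--$b$ path meets $T\cup R(T)\cup\{x\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise Lemma~\ref{lem:bridge} applies with $X=L(T)$, $Z=R(T)$, $A=\{a\}$, and $B=\{b\}$.

(b) Suppose that $c\in T$ is adjacent to both. Let $\xi$ and $c$ be independent fair coins. Set all variables in $L(T)\cup R(T)$ equal to $\xi$, put $a=\xi c$ and $b=\xi(1-c)$, and set the remaining variables to $0$. Apply (a) and its mirror image to the pairs $\{a,c\}$ and $\{b,c\}$. The resulting studies force $xc=a=zc$ and $x(1-c)=b=z(1-c)$, and so they force $x=z$. The support of the function $g$ in Lemma~\ref{lem:cross} omits $a$ or $b$. Hence $g$ is almost surely constant on one of the events $\{c=0\}$ and $\{c=1\}$, which gives $P(x\ne g)\ge1/4=p(1-p)$. The design is deceptive, a contradiction.

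(c) Fix an $a$--$z$ path $\pi$ in $H-b$. Let $w$ be the first binary vertex of $R(T)$ on $\pi$ that lies on all paths in $H$ from $\{a,b\}$ to $z$. It exists because $z$ qualifies. Let $Z$ be the part of $\pi$ from $w$ to $z$. No vertex of $Z$ can be reached from $\{a,b\}$ in $H-w$, since $z$ could then be reached as well.

No binary vertex of $R(T)\setminus\{w\}$ lies on all paths in $H$ from $\{a,b\}$ to $w$, since it would qualify and would precede $w$ on $\pi$. Nor does $a$ or $b$ lie on all these paths, since each has a neighbor in the connected set $R(T)$. Give capacity $1$ to $a$, $b$, and the binary vertices of $R(T)\setminus\{w\}$, and capacity $2$ to the other vertices of $H$. Every vertex cut between $\{a,b\}$ and $w$ then has capacity at least $2$. An integer flow of value $2$ yields an $a$--$w$ path and a $b$--$w$ path that share only $w$ and non-binary vertices of $R(T)$. Let $A$ and $B$ be these paths without $w$.

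Suppose that $H-w$ contains an $a$--$b$ path. If $A$ and $B$ are disjoint, add to $A$ the interior of a shortest path from $A$ to $B$ in $H-w$. Now $A$ and $B$ intersect or are adjacent. Both are adjacent to $w\in Z$. Both miss $Z$, because all their vertices can be reached from $\{a,b\}$ in $H-w$. So Lemma~\ref{lem:bridge} applies with $X=L(T)$, a contradiction.

(d) Otherwise Lemma~\ref{lem:bridge} applies with $X=\{x\}$, $Z=R(T)$, $B=\{b\}$, and $A$ equal to the offending path without $b$.
\end{proof}

\subsection{Irreducible designs}

Call a design with $|V|>2$ \emph{irreducible} if it has the following properties.
\begin{enumerate}
\item[(I1)] There is no nonempty $D\subseteq V\setminus\{x,z\}$ for which $N(D)$ is a study.
\item[(I2)] The graph $G-\{x,z\}$ is connected.
\item[(I3)] No binary variable other than $x$ and $z$ lies on all $x$--$z$ paths.
\end{enumerate}
Property (I1) alone implies that every component $D$ of $G-\{x,z\}$ has $N(D)=\{x,z\}$ and that this pair is not a study. Thus $G$ is connected and $x,z$ are not adjacent.

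\begin{lemma}\label{lem:irreducible}
An irreducible design that is not deceptive is sequential.
\end{lemma}

\begin{proof}
I use the standard partial order on separators \citep{escalante}, in which $T\le T'$ if $L(T)\subseteq L(T')$. In that case $T=N(L(T))\subseteq L(T')\cup T'$, so $T$ misses $R(T')$ and $R(T')\subseteq R(T)$. By symmetry, $T\le T'$ is equivalent to $R(T')\subseteq R(T)$, and it implies
\begin{equation}\label{eq:order}
T\subseteq L(T')\cup T'\qquad\text{and}\qquad T'\subseteq T\cup R(T).
\end{equation}
Choose a separator $T_1\subseteq N(x)$. Continue with $T_1<T_2<\dots<T_m$, where no separator lies strictly between consecutive terms and $T_m$ is maximal. Then $T_m\subseteq N(z)$. Indeed, if $v\in T_m$ were not adjacent to $z$, then $N(L(T_m)\cup\{v\})$ would contain a larger separator. Put $T_0=\{x\}$ and $T_{m+1}=\{z\}$, with $L(T_0)=R(T_{m+1})=\emptyset$.

\medskip\noindent\emph{Step 1: $T_1$ is a clique.}
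Write $T=T_1$ and $R=R(T)$. I first note the following fact.
\begin{itemize}
\item[$(*)$] If $T$ is split into two nonempty parts with no edge between them, then some component of $G[R]-z$ is adjacent to both parts.
\end{itemize}
To see this, use (I2) to take a shortest path between the parts in $G-\{x,z\}$. Its interior is nonempty and avoids $T$, so it lies in one component of $G-T$. By Lemma~\ref{lem:local}(d), that component is $R$.

Suppose that $T$ is not a clique. By Lemma~\ref{lem:local}(b), $G[T]$ is a disjoint union of at least two cliques. By $(*)$, some component $C$ of $G[R]-z$ is adjacent to two non-adjacent vertices $a,b\in T$. Put $K=N(C)\cap T$.

Call a binary vertex of $R\setminus\{z\}$ a \emph{gate} of $s\in T$ if it lies on every $s$--$z$ path with interior in $R$. All gates of $s$ lie on a shortest such path, so their distances to $z$ in $G[R]$ are distinct. If $s$ has a gate, let $t(s)$ be the one nearest to $z$.

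Any one gate $w$ of $s$ determines $t(s)$: it is the vertex nearest to $z$ among the binary vertices other than $z$ that lie on all $w$--$z$ paths in $G[R]$. Indeed, all these vertices are gates of $s$. Moreover $t(s)$ is among them, since otherwise one could follow the shortest path from $s$ as far as $w$ and then continue to $z$, avoiding $t(s)$ throughout.

Each $s\in K$ is distinct from and not adjacent to some $s'\in\{a,b\}$, by Lemma~\ref{lem:local}(b). The vertex given by Lemma~\ref{lem:local}(c) for $s,s'$ lies on an $s$--$s'$ path through $C$. It therefore belongs to $C$ and is a gate of both $s$ and $s'$, so $t(s)=t(s')$. In particular $t(a)=t(b)$, and thus $t(s)$ is one and the same vertex $t$ for all $s\in K$. Also $t\in C$, because a gate in $C$ is joined to $z$ within $C\cup\{z\}$.

It follows that every neighbor in $R$ of a member of $K$ lies in $C$, since any other neighbor would give a path to $z$ avoiding $t$. By Lemma~\ref{lem:local}(a), adjacent members of $T$ have a common neighbor in $R$. Hence there is no edge between $K$ and $T\setminus K$, and no component of $G[R]-z$ is adjacent to both sets. By $(*)$, $K=T$. But every $x$--$z$ path stays in $R$ after its last visit to $T$, and so it passes through $t$. This contradicts (I3).

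\medskip\noindent\emph{Step 2: $T_k\cup T_{k+1}$ is a clique for $0\le k\le m$.}
Let $1\le k<m$, write $T=T_k$ and $T'=T_{k+1}$, and assume inductively that $T$ is a clique. The sets $T\setminus T'$ and $T'\setminus T$ are nonempty, because separators are inclusion-minimal.

Take $v\in T\setminus T'$. By \eqref{eq:order}, $J=L(T)\cup\{v\}$ is a connected subset of $L(T')$. So $N(J)$ misses $R(T')$ and contains a separator $T''$. We have $J\subseteq L(T'')$ and $R(T')\subseteq R(T'')$, so $T<T''\le T'$ and hence $T''=T'$. Therefore $T'\subseteq T\cup N(v)$. Since $T$ is a clique, every $v\in T\setminus T'$ is adjacent to all of $T'$.

Suppose that $a,b\in T'$ are distinct and not adjacent, and let $u\in L(T')$ be the binary vertex given by the mirror image of Lemma~\ref{lem:local}(c). It lies on the path $a,v,b$ for each $v\in T\setminus T'$. So $T\setminus T'=\{u\}$, and the same $u$ arises for every non-adjacent pair in $T'$. By (I3), $T\ne\{u\}$, so there is some $r\in T\cap T'$. There is an $r$--$x$ path whose other vertices lie in $L(T)\subseteq L(T')$, and this path avoids $u$. Hence $r$ belongs to no non-adjacent pair in $T'$. It is then adjacent to both $a$ and $b$, contrary to Lemma~\ref{lem:local}(b).

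Thus $T'$ and $T\cup T'$ are cliques, which completes the induction. The cases $k=0$ and $k=m$ follow from $T_1\subseteq N(x)$ and $T_m\subseteq N(z)$.

\medskip\noindent\emph{Step 3: $T_k\cup T_{k+1}$ is a study for $0\le k\le m$.}
Put $A=T_k\setminus T_{k+1}$, $B=T_{k+1}\setminus T_k$, $M=T_k\cap T_{k+1}$, $L=L(T_k)$, and $R=R(T_{k+1})$. These five sets are disjoint, and $A$ and $B$ are nonempty. Let $\omega$ be uniform on the disjoint union $\{0\}\sqcup M\sqcup(A\times B)$, and let $\nu$ be the size of this set. Define a population as follows.
\begin{itemize}
\item A variable $v\in M$ equals $\one\{\omega=v\}$.
\item A variable $a\in A$ equals $\one\{\omega\in\{a\}\times B\}$.
\item A variable $b\in B$ equals $\one\{\omega\in A\times\{b\}\}$.
\item The variables in $L\cup R$ equal $\one\{\omega\ne0\}$, and all others equal $0$.
\end{itemize}
Then $x=z=\one\{\omega\ne0\}$, also when $k=0$ or $k=m$, and $p=1-1/\nu$.

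Let $Q\in\cP$. I claim that $x=\sum_{v\in T_k}v$ almost surely. This is trivial for $k=0$. For $k>0$, the variables in $T_k$ are mutually exclusive because $T_k$ is a clique. Each is at most $x$ because it has a neighbor in $L$, and their means add up to $p$. This proves the claim. In the same way, $z=\sum_{v\in T_{k+1}}v$. The sums $f_A=\sum_{a\in A}a$ and $f_B=\sum_{b\in B}b$ are $\{0,1\}$-valued. By Step 2, every pair $\{a,b\}$ is a study, so
\[
\mathbb E_Q[f_Af_B]=|A||B|/\nu=\mathbb E_Q[f_A]=\mathbb E_Q[f_B].
\]
Hence $f_A=f_B$ and $Q(x=z)=1$.

The design is not deceptive, so some chain from $x$ to $z$ has length less than $2p(1-p)<2/\nu$. Every member $g$ of this chain has $P(x\ne g)<1/\nu$, and therefore equals $\one\{\omega\ne0\}$ at every $\omega$. All variables vanish at $\omega=0$. So for each $\omega\ne0$, the support of $g$ contains a variable that does not vanish at $\omega$. If the support misses $L\cup R$, it must then contain $M$ and meet every pair $\{a,b\}$ with $a\in A$ and $b\in B$. In that case it contains $T_k$ or $T_{k+1}$.

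Call a set \emph{left} if it meets $L$ or contains $T_k$, and \emph{right} if it meets $R$ or contains $T_{k+1}$. Every support in the chain is left or right. The first is left and the last is right. Hence some study is both left and right. A study that meets $L$ lies in $L\cup T_k$ and so is not right. Likewise, a study that meets $R$ is not left. The study in question therefore contains $T_k\cup T_{k+1}$.

\medskip\noindent\emph{Step 4: the design is sequential.}
Put $W=\bigcup_kT_k$ and $S_k=T_{k-1}\cup T_k$ for $1\le k\le m+1$. For $i<j<l$, \eqref{eq:order} gives $T_i\subseteq L(T_j)\cup T_j$ and $T_l\subseteq T_j\cup R(T_j)$, so $T_i\cap T_l\subseteq T_j$. The sets $T_k$ containing a given variable are therefore consecutive, and so are the sets $S_k$ containing it.

Let $U\subseteq W$ be contained in no $S_k$. Choose $u\in U$ whose last occurrence $T_i$ is earliest, and $v\in U$ whose first occurrence $T_l$ is latest. Then $i\le m$, and $l\ge i+2$ because otherwise $U\subseteq T_i\cup T_{i+1}$. It follows that $u\in L(T_{i+1})$ and $v\in R(T_{i+1})$. So $U$ is not a clique, and it is not the neighborhood of a component of $G-W$.

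Consequently, the neighborhood of any component of $G-W$ lies in some $S_k$ and is a study by Step 3. By (I1), $W=V$. Every study is a clique and hence lies in some $S_k$. Thus $S_1,\dots,S_{m+1}$ show that the design is sequential.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}

I show by induction on $|V|$ that a design that is not deceptive is series-parallel. If $V=\{x,z\}$, the design is sequential. Let $|V|>2$.

If (I1) fails for a set $D$, then the restriction to $V\setminus D$ is series-parallel by Lemma~\ref{lem:inherit}(a) and induction. The design arises from it by attaching the restriction to $D\cup N(D)$. So assume (I1), which makes $G$ connected.

If (I2) fails, divide the components of $G-\{x,z\}$ into two nonempty groups and add $x$ and $z$ to each. Both restrictions are series-parallel by Lemma~\ref{lem:inherit}(a) and induction, and the design is their parallel connection.

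If (I3) fails for a variable $u$, put $V_1=L(\{u\})\cup\{u\}$ and $V_2=V\setminus L(\{u\})$. Both sets are connected and smaller than $V$, and every study lies in one of them. Both restrictions are series-parallel by Lemma~\ref{lem:inherit}(b) and induction, and the design is their series connection.

In the remaining case the design is irreducible, and it is sequential by Lemma~\ref{lem:irreducible}. \qed

\end{document}
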